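# A Switching Criterion for the Viscosity Coefficient in a General Iterative Scheme for Variational Inequality and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how large the viscosity coefficient $\gamma$ can be in the two-step scheme of Jung and Khongtham for a variational inequality and a countable family of nonexpansive mappings satisfying the AKTT condition. We keep the usual control conditions and replace the bound on $\gamma$ by strong monotonicity of the operator that selects the solution. Suppose that $\gamma$ is above the contraction threshold and that the ratio $\beta_n/\alpha_n$ of the control parameters has a limit in $[0,\infty]$. We prove that the scheme converges strongly on all problems, in all real Hilbert spaces, if and only if a family of series indexed by the subsets of $\mathbb N$ diverges. For a nondecreasing ratio one of these series suffices and gives the critical value of $\gamma$ explicitly. In general that series does not suffice. For a single mapping, no bound on $\gamma$ is needed when $\beta_n/\alpha_n\to\infty$. Thus the passage from one mapping to a countable family can strictly reduce the range of convergence.

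**Index Terms**—AKTT condition, counterexample, nonexpansive mapping, variational inequality, viscosity approximation

## I. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. The fixed point set of a mapping $T$ is $F(T)$. For $B:H\to H$, the set $VI(C,B)$ consists of the points $v\in C$ with $\langle Bv,z-v\rangle\ge0$ for all $z\in C$. We call $B$ $\alpha$-inverse-strongly monotone, where $\alpha>0$, if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$ for all $x,y$. A bounded self-adjoint operator $A$ is strongly positive with constant $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$. Self-mappings $T_n$ of $C$ satisfy the AKTT condition [2] if
$$\sum_{n}\sup_{z\in D}\|T_{n+1}z-T_nz\|<\infty\quad\text{for every bounded }D\subset C.$$
They then converge, uniformly on bounded sets, to a mapping $T$.

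Building on [6], [10], [11], Jung [7] introduced a two-step scheme for one nonexpansive mapping, and Khongtham [9] extended it to a countable family. With $S_n=T_nP_C(I-\lambda_nB)$, $G=I+\mu A$ and $\mu>0$, it reads
$$\begin{aligned}y_n&=\alpha_n(u+\gamma f(x_n))+(I-\alpha_nG)S_nx_n,\\ x_{n+1}&=(1-\beta_n)y_n+\beta_nS_ny_n .\end{aligned}\tag{1.1}$$
We always assume the following.

- **(C1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0\le\beta_n\le a<1$, and both sequences have bounded variation.
- **(C2)** $B$ is $\alpha$-inverse-strongly monotone, and $\{\lambda_n\}$ has bounded variation and lies in a compact subinterval of $(0,2\alpha)$.
- **(C3)** The $T_n$ are nonexpansive and satisfy the AKTT condition, $F(T)=\bigcap_nF(T_n)$, and $\Omega=F(T)\cap VI(C,B)\ne\emptyset$.
- **(C4)** $A$ is strongly positive with constant $\bar\gamma$, and $f:H\to H$ is $k$-Lipschitz.

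In [7], [9] the mappings are defined on a set with $C\pm C\subset C$, that is, on a closed subspace. That setting is recovered by taking the subspace as $H$ and $P_CB$ as $B$. For $k,\bar\gamma\in(0,1)$ and $0<\gamma<(1+\mu)\bar\gamma/k$, these papers obtain strong convergence to the point $\omega\in\Omega$ with
$$\langle G\omega-\gamma f(\omega)-u,\ z-\omega\rangle\ge0\qquad(z\in\Omega).\tag{1.2}$$
If $\gamma f=\nabla h$, then $\omega$ minimizes $\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x)$ over $\Omega$.

The bound on $\gamma$ does two things. It makes the first step a contraction, and it ensures that

- **(C5)** $G-\gamma f$ is $\eta$-strongly monotone for some $\eta>0$.

Condition (C5) gives (1.2) a unique solution, and in the potential case it says that the objective is strongly convex. It cannot simply be dropped, as the choice $S_n=I$, $A=\bar\gamma I$, $f=kI$ with large $\gamma$ shows. We keep (C5) and ask how large $\gamma$ can be.

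The later extensions known to us, such as [8], [15], retain a bound of contraction type. The hybrid steepest descent method [17], treated for AKTT families in [1], needs only strong monotonicity and Lipschitz continuity. However, it evaluates the whole selecting operator at $S_nx_n$, whereas (1.1) evaluates $f$ at $x_n$. That an averaging step can replace other hypotheses is familiar from [14]. Sharp conditions on ratios of parameters, for a contraction $f$, appear in [13]. We know of no earlier determination of the range of $\gamma$ for (1.1).

Fix positive numbers $\mu,\bar\gamma,\gamma,k$ and sequences satisfying (C1). A *problem* is any choice of the remaining data, including $H$, $u$ and $x_1$, that satisfies (C2)–(C5). Put
$$g=1+\mu\bar\gamma,\qquad L=\gamma k,\qquad s=L-g .$$
The first step is eventually a contraction when $s<0$. For $s>0$, and whenever $\beta_n/\alpha_n$ has a limit in $[0,\infty]$, Theorem 3.1 gives a necessary and sufficient condition for convergence on all problems. When this ratio is eventually nondecreasing, Corollary 3.2 gives the critical value
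$$\gamma^*=\frac{g+\kappa}{k},\qquad \kappa=\limsup_{n\to\infty}\frac{\log(1+\beta_1+\dots+\beta_n)}{\alpha_1+\dots+\alpha_n}.\tag{1.3}$$
Example 3.3 shows that (1.3) can fail without monotonicity. Theorem 3.4 treats a single mapping. These results give, for instance, the following exact ranges of convergence on all problems.

| $\alpha_n$ | $\beta_n$ | One mapping | AKTT families |
|---|---|---|---|
| $(n+1)^{-p}$, $0<p<1$ | $1/2$ | all $\gamma$ | $\gamma k\le g$ |
| $p/(n+p)$, $p>0$ | $\frac12n^{-q}$, $0\le q<1$ | all $\gamma$ | $\gamma k\le g+(1-q)/p$ |
| $1/((n+2)\log(n+2))$ | $1/2$ | all $\gamma$ | all $\gamma$ |

The last two columns differ because the AKTT condition controls the mappings only on bounded sets. Far from the solution, a family can turn the multiplicative damping of the second step into an additive loss.

## II. PRELIMINARIES

The letter $K$ denotes positive constants independent of $n$. We have $\|I-tG\|\le1-tg$ for $0<t\le\|G\|^{-1}$ (see [10]). If $S$ is nonexpansive, $S0=0$, $\beta\in[0,1]$ and $V=(1-\beta)I+\beta S$, then
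$$\|Vy\|^2\le\|y\|^2-\beta(1-\beta)\|y-Sy\|^2,\qquad \|Vy-SVy\|\le\|y-Sy\|.\tag{2.1}$$

Let $\lambda=\lim\lambda_n$. The mapping $U=P_C(I-\lambda B)$ is averaged and $F(U)=VI(C,B)$, and the same holds for each $\lambda_n$ (see [3]). So every $S_n$ is nonexpansive and fixes $\Omega$. By (C2) and (C3), $\{S_n\}$ satisfies the AKTT condition on $H$, with limit $S=TU$. If $x=Sx$ and $p\in\Omega$, then $\|x-p\|\le\|Ux-p\|$, which forces $Ux=x$. Hence $F(S)=\Omega$.

In the convergence proofs we move the origin to $\omega$. Put $b=u+\gamma f(\omega)-G\omega$ and $\phi(x)=\gamma f(\omega+x)-\gamma f(\omega)$. In the new coordinates, $S_n0=0$ and
$$w_n=S_nx_n,\qquad y_n=w_n+\alpha_nv_n,\qquad v_n=b+\phi(x_n)-Gw_n .\tag{2.2}$$
Moreover,
$$P_\Omega b=0,\qquad\|\phi(x)\|\le L\|x\|,\qquad\langle\phi(x)-Gx,x\rangle\le-\eta\|x\|^2 .\tag{2.3}$$

**Lemma 2.1** (Cf. [16].) *Let $p,q>0$ and let $\xi_n\ge0$ be summable. If $a_n\ge0$ and $a_{n+1}\le(1-p\alpha_n+\xi_n)a_n+q\alpha_n$ for large $n$, then $\limsup a_n\le q/p$.*

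**Proof.** For large $n$ we have $\max\{a_{n+1},q/p\}\le(1+\xi_n)\max\{a_n,q/p\}$, so $\{a_n\}$ is bounded. Hence $a_n'=(a_n-q/p)_+$ satisfies $a'_{n+1}\le(1-p\alpha_n)a'_n+K\xi_n$. Iterating from a large index gives $a_n'\to0$. ∎

**Lemma 2.2** (See [4].) *Let $S:H\to H$ be nonexpansive with $F(S)\neq\emptyset$, and let $b\in H$. For $t>0$ the equation $z-Sz=t(b-z)$ has a unique solution $z_t$, and $z_t\to P_{F(S)}b$ as $t\downarrow0$.*

The next lemma transfers information from a large sphere to the unit sphere. For $z=x/\rho$ it follows from an inequality of Zarantonello [18].

**Lemma 2.3.** *Let $V:H\to H$ be nonexpansive with $V0=0$, and let $\rho=\|x\|\ge1$. For every $z\in H$,*
$$\|\rho^{-1}Vx-Vz\|^2\le\|\rho^{-1}x-z\|^2+2(\rho-\|Vx\|).$$

**Proof.** Expanding $\|Vx-Vz\|^2\le\|x-z\|^2$ gives
$$2\langle x,z\rangle-2\langle Vx,Vz\rangle\le(\rho^2-\|Vx\|^2)+(\|z\|^2-\|Vz\|^2).$$
Both brackets are nonnegative. After division by $\rho\ge1$, the right side is at most $2(\rho-\|Vx\|)+\|z\|^2-\|Vz\|^2$. Add $\|\rho^{-1}Vx\|^2\le1$ and rearrange. ∎

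The comparison with Browder's path in the next proof follows an idea used in [12].

**Lemma 2.4.** *Let $c=\liminf\beta_n/\alpha_n\in[0,\infty]$. Then $x_n\to\omega$ strongly in each of the following cases:*

1. *$L<g$;*
2. *$L^2<g^2+2c\eta$, and either $\{x_n\}$ is bounded or $T_n=T$ for all $n$.*

**Proof.** If $L<g$, put $c_0=0$. Otherwise choose $c_0\in(0,c)$ with $L^2<g^2+2c_0\eta$. Let $\epsilon_0=g^2+2c_0\eta-L^2>0$. For $x\ne0$ put $g_x=\langle Gx,x\rangle/\|x\|^2\ge g$. By (2.3),
$$\|\phi(x)+c_0x\|^2\le\big(L^2+2c_0(g_x-\eta)+c_0^2\big)\|x\|^2\le\big((g_x+c_0)^2-\epsilon_0\big)\|x\|^2 .$$
So $\|\phi(x)+c_0x\|\le(g_x+c_0-\sigma)\|x\|$, where $\sigma=\epsilon_0/(2\|G\|+2c_0)$. Put $Q(x)=\langle Gx,x\rangle+\frac{c_0}2\|x\|^2$. The Cauchy–Schwarz inequality gives, whenever $\|w\|\le\|x\|$,
$$\langle\phi(x)-Gw,w\rangle\le-\sigma\|x\|^2+\tfrac{c_0}2\|x-w\|^2+Q(x)-Q(w).\tag{2.4}$$

Write $X_n=1+\|x_n\|^2$. Then $\|v_n\|^2\le KX_n$ and $X_{n+1}\le KX_n$. Fix $\epsilon\in(0,2\sigma/5)$. Let $z=z_t$ be as in Lemma 2.2, and put $\psi(x)=\|x-z\|^2/(2t)$. Since $S_nz\to Sz$,
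$$\|w_n-z\|^2+2t\langle b-z,w_n-z\rangle\le\|w_n-Sz\|^2\le\|x_n-z\|^2+o(X_n).$$
Since $z_t\to P_\Omega b=0$, we can fix $t$ so small that
$$\langle b,w_n\rangle\le\psi(x_n)-\psi(w_n)+\epsilon X_n\quad\text{for large }n.\tag{2.5}$$

Put $J=2Q+2\psi$, $\Psi_n=J(x_n)+c_0\|x_n-w_n\|^2$ and $d_n=\|y_n-S_ny_n\|$. Note that $0\le\Psi_n\le KX_n$. By (2.1), (2.2), (2.4) and (2.5), for large $n$,
$$\begin{aligned}\|x_{n+1}\|^2\le{}&(1-2\sigma\alpha_n)\|x_n\|^2+\alpha_n(\Psi_n-J(w_n))\\&-\beta_n(1-\beta_n)d_n^2+3\epsilon\alpha_nX_n .\end{aligned}\tag{2.6}$$

We now compare $J(w_n)$ with $\Psi_{n+1}$. Since $\|x_{n+1}-w_n\|\le\beta_nd_n+K\alpha_nX_n^{1/2}$,
$$J(x_{n+1})-J(w_n)\le KX_n^{1/2}\beta_nd_n+o(X_n).$$
If $c_0>0$, we are in case 2, and so $\|S_{n+1}x_{n+1}-S_nx_{n+1}\|=o(X_n^{1/2})$. For a single mapping this follows from $\|S_{n+1}x-S_nx\|\le|\lambda_{n+1}-\lambda_n|\,\|Bx\|$. Thus (2.1) gives, in both cases,
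$$c_0\|x_{n+1}-w_{n+1}\|^2\le c_0d_n^2+o(X_n).$$

The sequence $\{\beta_n\}$ converges, so $\liminf\beta_n(1-\beta_n)/\alpha_n=c$. Choose $\vartheta\in(0,1)$ with $c_0\alpha_n\le(1-\vartheta)\beta_n(1-\beta_n)$ for large $n$. By Young's inequality,
$$K\alpha_nX_n^{1/2}\beta_nd_n\le\vartheta\beta_n(1-\beta_n)d_n^2+O(\alpha_n^2X_n).$$
Therefore
$$\alpha_n(\Psi_{n+1}-J(w_n))\le\beta_n(1-\beta_n)d_n^2+o(\alpha_nX_n).$$

Insert this in (2.6) and put $E_n=X_n+\alpha_n\Psi_n$, so that $E_n/X_n\to1$. For large $n$ we get
$$E_{n+1}\le\big(1-(2\sigma-5\epsilon)\alpha_n+K|\alpha_{n+1}-\alpha_n|\big)E_n+2\sigma\alpha_n .$$
Lemma 2.1 gives $\limsup X_n\le2\sigma/(2\sigma-5\epsilon)$. Letting $\epsilon\downarrow0$ yields $x_n\to0$. ∎

## III. MAIN RESULTS

Let $s\ge0$. For $W\subset\mathbb N$, let $\partial W$ be the set of $n$ such that exactly one of $n$ and $n+1$ belongs to $W$. For $\varepsilon>0$ define
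$$\Pi_n(W,\varepsilon)=\prod_{j\le n,\ j\in W}(1+s\alpha_j)\prod_{j\le n,\ j\notin W}e^{-\varepsilon\alpha_j},$$
$$\Sigma(W,\varepsilon)=\sum_{n=1}^\infty\frac{\alpha_n+\beta_n\mathbf 1_W(n)+\mathbf 1_{\partial W}(n)}{\Pi_n(W,\varepsilon)} .$$
Our criterion is
$$\Sigma(W,\varepsilon)=\infty\quad\text{for every }W\subset\mathbb N\text{ and every }\varepsilon>0.\tag{S}$$

The terms have a simple meaning. At times in $W$, an escaping orbit oscillates, gains the factor $1+s\alpha_n$, and pays about $\beta_n$. At other times it rests and decays slowly. Each switch between the two states has a fixed price.

Condition (S) holds when $s=0$. For $s>0$, put $P_n=\prod_{j\le n}(1+s\alpha_j)$, with $P_0=1$. Telescoping gives
$$\sum_{n\ge m}\frac{\alpha_n}{P_n}=\frac1{sP_{m-1}}.\tag{3.1}$$

**Theorem 3.1.** *Assume (C1) and $s\ge0$.*

*(a) If $\beta_n/\alpha_n\to\infty$ and (S) holds, then $x_n\to\omega$ strongly for every problem.*

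*(b) If (S) fails, there is a problem for which $\{x_n\}$ is unbounded. It has $C=H=\ell^2$, $B=0$, $u=0$, $A=\bar\gamma I$ and a self-adjoint linear $f$, so its objective is quadratic and strongly convex. If $\Sigma(\mathbb N,\varepsilon)<\infty$, one can take $H=\mathbb R$.*

*Consequently, if $s>0$ and $\beta_n/\alpha_n$ has a limit in $[0,\infty]$, then (1.1) converges strongly to $\omega$ on all problems if and only if (S) holds.*

**Proof.** If $s>0$ and the limit is finite, then $\Sigma(\mathbb N,\varepsilon)<\infty$ by (3.1). So the last assertion follows from (a) and (b).

*Proof of (a).* By Lemma 2.4 it suffices to prove that $\{x_n\}$ is bounded. We assume that it is unbounded and construct a set $W$ violating (S). In the coordinates of (2.2), put
$$\rho_n=\|x_n\|,\qquad t_n=\|y_n\|,\qquad\ell_n=t_{n-1}-\|w_n\| .$$
Since $\|w_n\|\le\rho_n\le t_{n-1}$, both $\rho_n-\|w_n\|$ and $t_{n-1}-\rho_n$ lie in $[0,\ell_n]$. When $\rho_n>0$, put
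$$\hat x_n=x_n/\rho_n,\qquad\hat w_n=w_n/\rho_n,\qquad\theta_n=\|\hat w_n-\hat x_n\| .$$
The sequences $\Delta_n=|\beta_n-\beta_{n-1}|$ and $\nu_n=\sup_{\|z\|\le1}\|S_nz-S_{n-1}z\|$ are summable. Fix
$$\delta=\frac{\eta}{8(L+2\|G\|)},\qquad\delta_0=\frac{(1-a)\delta^2}{98},\qquad M=\max\Big\{1,\frac4\eta,\frac{8\|b\|}\eta\Big\}.$$
Note that $\delta,\delta_0<1$.

*Step 1: one-step estimates.* For all large $n$ with $\rho_n\ge M$, we claim that
$$t_n\le(1+s\alpha_n)t_{n-1}-\tfrac12\ell_n+\alpha_n\|b\|,\tag{3.2}$$
$$\theta_n\le2\delta\ \Longrightarrow\ t_n\le e^{-\eta\alpha_n/4}t_{n-1}-\tfrac12\ell_n-\alpha_n,\tag{3.3}$$
$$\theta_n>\delta\ \Longrightarrow\ \ell_n\ge\delta_0\beta_{n-1}.\tag{3.4}$$

Inequality (3.2) follows from $t_n\le(1-\alpha_ng)(t_{n-1}-\ell_n)+\alpha_nLt_{n-1}+\alpha_n\|b\|$.

If $\theta_n\le2\delta$, then (2.3) gives
$$\langle\phi(x_n)-Gw_n,w_n\rangle\le\big(-\eta+(L+2\|G\|)\theta_n\big)\rho_n^2\le-\tfrac34\eta\rho_n^2 .$$
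Also $\langle b,w_n\rangle\le\eta\rho_n^2/8$, and $\alpha_n\|v_n\|^2\le\eta\rho_n^2/4$ for large $n$. Hence
$$t_n^2\le\|w_n\|^2-\eta\alpha_n\rho_n^2\le(1-\eta\alpha_n)\|w_n\|^2 .$$
So $t_n\le(1-\eta\alpha_n/2)(t_{n-1}-\ell_n)$. As $t_{n-1}\ge4/\eta$, this gives (3.3).

For (3.4), suppose that $\ell_n<\delta_0\beta$, where $\beta=\beta_{n-1}$. Put
$$y=y_{n-1},\qquad\hat y=y/\|y\|,\qquad V=(1-\beta)I+\beta S_{n-1},$$
and let $\epsilon=\delta/7=(2\delta_0/(1-a))^{1/2}$. Lemma 2.3 with $z=\hat x_n$ gives $\|\hat w_n-S_n\hat x_n\|\le\epsilon$.

Next, $\rho_n=\|Vy\|\le\|V\hat y\|+\|y\|-1$, so $1-\|V\hat y\|\le\ell_n$. By (2.1),
$$\beta(1-\beta)\|S_{n-1}\hat y-\hat y\|^2\le1-\|V\hat y\|^2\le2\ell_n,$$
and thus $\|S_{n-1}\hat y-\hat y\|\le\epsilon$. Again by (2.1),
$$\|x_n-y\|^2\le\frac{\beta}{1-\beta}(\|y\|^2-\rho_n^2)\le\frac{2\|y\|\ell_n}{1-a}\le\epsilon^2\|y\|^2,$$
and thus $\|\hat x_n-\hat y\|\le2\epsilon$. Combining these bounds,
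$$\theta_n\le\epsilon+\nu_n+\|S_{n-1}\hat x_n-\hat x_n\|\le6\epsilon+\nu_n\le\delta$$
for large $n$. This proves (3.4).

*Step 2: $\rho_n\ge M$ for all large $n$.* Suppose not. For large $n$, the inequality $\rho_n<M$ implies $t_n\le M+1$. Choose a large $m$ such that $\rho_m<M$, $\sum_{j>m}\Delta_j\le1$, and
$$\tfrac12\delta_0\beta_n\ge\big(s(M+2)+\|b\|\big)\alpha_n\qquad(n>m).$$
We show by induction that $t_n\le M+1+\sum_{m<j\le n}\Delta_j$ for $n\ge m$. This is clear if $\rho_n<M$. If $\rho_n\ge M$ and $\theta_n\le2\delta$, then $t_n\le t_{n-1}$ by (3.3). In the remaining case, (3.2), (3.4) and $t_{n-1}\le M+2$ give $t_n\le t_{n-1}+\Delta_n$. So $\{x_n\}$ is bounded, a contradiction.

*Step 3: summability of the losses.* Fix $N$ such that $\rho_n\ge M$ and (3.2)–(3.4) hold for $n\ge N$. Put
$$W_0=\{n\ge N:\theta_n>2\delta\},\qquad\Pi_n=\Pi_n(W_0,\eta/4).$$
For large $n\in W_0$, (3.4) and $\beta_n/\alpha_n\to\infty$ give $(\|b\|+1)\alpha_n\le(\ell_n+\Delta_n)/4$. Using (3.2), (3.3) and $t_{n-1}\ge1$, we obtain for all large $n$
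$$t_n\le\frac{\Pi_n}{\Pi_{n-1}}(1+\Delta_n)\,t_{n-1}-\tfrac14\ell_n-\alpha_n .$$
Divide by $\Pi_n\prod_{j=2}^n(1+\Delta_j)$ and sum. Since $\prod(1+\Delta_j)<\infty$ and $t_n\ge1$, we get
$$\inf_n\Pi_n>0,\qquad\sum_n\frac{\alpha_n+\ell_n}{\Pi_n}<\infty,\qquad\sum_{n\ge N,\ \theta_n>\delta}\frac{\beta_n}{\Pi_n}<\infty .\tag{3.5}$$
The last bound uses $\beta_n\le\ell_n/\delta_0+\Delta_n$, which follows from (3.4).

*Step 4: the price of a switch.* Put $\Theta_n=\max\{\theta_n,\delta\}$. We claim that, for $n>N$,
$$\Theta_n-\Theta_{n-1}\le K(\alpha_{n-1}+\ell_{n-1}+\ell_n)+\nu_n .\tag{3.6}$$
We may assume $\theta_n>\delta$, so that $\beta_{n-1}\le\ell_n/\delta_0$. By (1.1) and (2.2),
$$\|x_n-w_{n-1}\|\le K(\alpha_{n-1}+\beta_{n-1})\rho_{n-1}.$$
Also $|\rho_n-\rho_{n-1}|\le\|x_n-w_{n-1}\|+\ell_{n-1}$. Hence
$$\xi:=\|\hat x_n-\hat w_{n-1}\|\le\frac{|\rho_n-\rho_{n-1}|+\|x_n-w_{n-1}\|}{\rho_{n-1}}\le K(\alpha_{n-1}+\ell_{n-1}+\ell_n).$$
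Let $D=\Theta_{n-1}+\xi$. Then $D\ge\delta$ and $\|\hat x_n-\hat x_{n-1}\|\le D$. Apply Lemma 2.3 at the midpoint $z=(\hat x_{n-1}+\hat x_n)/2$. For $i=n-1,n$ it gives
$$\|\hat w_i-S_iz\|\le(D^2/4+2\ell_i)^{1/2}\le D/2+2\ell_i/\delta .$$
Therefore
$$\theta_n\le\|\hat w_n-\hat w_{n-1}\|+\xi\le\Theta_{n-1}+2\xi+\tfrac2\delta(\ell_{n-1}+\ell_n)+\nu_n,$$
which proves (3.6).

*Step 5: choice of $W$.* Since $\Pi_n/\Pi_{n-1}\to1$ and $\sum\nu_n<\infty$, (3.5) and (3.6) yield
$$\int_\delta^{2\delta}\sum_{n>N}\frac{\mathbf 1\{\Theta_{n-1}\le t<\Theta_n\}}{\Pi_n}\,dt\le\sum_{n>N}\frac{(\Theta_n-\Theta_{n-1})_+}{\Pi_n}<\infty .$$
Choose $t\in(\delta,2\delta)$ at which the integrand is finite, and let $W=\{n\ge N:\theta_n>t\}$. Then $W\supset W_0$, so $\Pi_n(W,\eta/4)\ge\Pi_n$.

By (3.5), the terms $\alpha_n$ and $\beta_n\mathbf 1_W(n)$ make a finite contribution to $\Sigma(W,\eta/4)$. By the choice of $t$, so do the indices at which $W$ is entered. Each exit is paired with the preceding entry, and $\Pi_n(W,\eta/4)$ does not decrease between them. So the exits also make a finite contribution. Thus $\Sigma(W,\eta/4)<\infty$, contrary to (S). This proves (a).

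*Proof of (b).* Let $\Sigma(W,\varepsilon)<\infty$. Since $\sum\alpha_n=\infty$, the sequence $\Pi_n(W,\varepsilon)$ is unbounded. Hence $s>0$ and $W$ is infinite. So the *gaps* of $W$, meaning the maximal intervals of $\mathbb N\setminus W$, are finite.

*Step 1: preparing $W$.* Put $K_0=g+L$. Decreasing $\varepsilon$, we may assume $\varepsilon\le g$. Adding an initial segment to $W$, we may assume that $1\in W$ and that $K_0\alpha_n\le1/2$ for $n\notin W$.

Fix an integer $N\ge8K_0/\varepsilon$, and add to $W$ all gaps with fewer than $N$ elements. This does not decrease any $\Pi_n$ and does not enlarge $\partial W$. A filled gap beginning at $m$ contributes at most $N/\Pi_{m-1}$ in new $\beta$-terms, and $m-1$ belonged to $\partial W$. Hence $\Sigma(W,\varepsilon)$ remains finite.

Let $J_1,J_2,\dots$ be the remaining gaps, if any. Define
$$(p_n,c_n)=\begin{cases}(1+s\alpha_n,\ 2\beta_n),&n\in W,\\(e^{-2K_0\alpha_n},\ 4),&n\text{ is an endpoint of a gap},\\(e^{-\varepsilon\alpha_n/2},\ 0),&\text{otherwise},\end{cases}$$
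and put $\Lambda_n=p_1\cdots p_n$.

Let $J$ be a gap, and let $V_J$ be the variation of $\{\alpha_n\}$ on $J$. Each $m\in J$ satisfies $\alpha_m\le N^{-1}\sum_{n\in J}\alpha_n+V_J$. Consequently
$$\prod_{n\in J}p_n\ge e^{-4K_0V_J}\prod_{n\in J}e^{-\varepsilon\alpha_n}.$$
On a proper initial part of $J$ the same inequality holds with $e^{-1}$ in place of $e^{-4K_0V_J}$. Since $\sum_JV_J<\infty$, we have $\Lambda_n\ge\Pi_n(W,\varepsilon)/K$.

Thus $\{\Lambda_n\}$ is unbounded and $\sum c_n/\Lambda_n<\infty$. Choose positive numbers $R_n\uparrow\infty$ with
$$Z:=\sum_nR_nc_n/\Lambda_n<\infty .$$

*Step 2: the problem.* Let $e_0,e_1,\dots$ be the standard basis of $H=\ell^2$. Take $C=H$, $B=0$, $u=0$, $A=\bar\gamma I$ and $x_1=(Z+1)e_0$. Then $G=gI$ and $S_n=T_n$. Define linear operators $f$ and $T$ by
$$\gamma fe_0=-Le_0,\qquad Te_0=-e_0,$$
$$\gamma fe_j=(g-\varepsilon/4)e_j,\qquad Te_j=\chi_je_j\qquad(j\ge1).$$
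Here $\chi_j\in(0,1)$ is chosen so close to $1$ that, for all $n\in J_j$,
$$(1-\beta_n+\beta_n\chi_j)\big((1-\alpha_ng)\chi_j+\alpha_n(g-\varepsilon/4)\big)\ge e^{-\varepsilon\alpha_n/2}.\tag{3.7}$$
This is possible because $J_j$ is finite and $1-\varepsilon\alpha_n/4>e^{-\varepsilon\alpha_n/2}$ on $J_j$. If there is no gap $J_j$, take $\chi_j=1/2$. Then $\|f\|=k$, condition (C5) holds with $\eta=\varepsilon/4$, and $F(T)=\{0\}$.

We define $T_n$ recursively, together with $x_n$.

(i) If $n\in W$, choose $\sigma_n=\pm1$ with $\sigma_n\langle x_n,e_0\rangle\ge0$. Let $T_n$ act as $T$ on the coordinates $j\ge1$, and on the coordinate $0$ by
$$\xi\longmapsto\sigma_n\big(R_n-|\sigma_n\xi+R_n|\big).$$

(ii) If $n$ is an interior point of a gap, let $T_n=T$.

(iii) If $n$ is an endpoint of $J_j$, let $e=e_j$ at the first endpoint and $e=e_0$ at the last. Put $h_n(r)=\min\{r,(2R_n-r)_+\}$, $T_n0=0$, and
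$$T_nx=T\Big(h_n(\|x\|)\frac{x}{\|x\|}\Big)+(\|x\|-2R_n)_+\,e\qquad(x\ne0).$$

The mappings in (i) and (ii) are clearly nonexpansive. In (iii), the radial map inside $T$ is nonexpansive because $h_n$ is $1$-Lipschitz and $0\le h_n(r)\le r$. So $T_n$ is nonexpansive on each of the sets $\|x\|\le2R_n$ and $\|x\|\ge2R_n$. Splitting a segment where it meets the sphere shows that $T_n$ is nonexpansive on $H$.

In all cases $T_n=T$ on the ball $\|x\|\le R_n$. Hence the AKTT series has only finitely many nonzero terms on each bounded set, and $\bigcap F(T_n)=F(T)=\{0\}$. Thus (C3) holds.

*Step 3: escape.* Let $\xi_n=|\langle x_n,e_j\rangle|$ if $n\in J_j$ is not the first point of $J_j$, and let $\xi_n=|\langle x_n,e_0\rangle|$ otherwise. We claim that
$$\xi_{n+1}\ge p_n\xi_n-R_nc_n .\tag{3.8}$$

In case (i), we have $\sigma_n\langle T_nx_n,e_0\rangle=-\xi_n$, and so $\sigma_n\langle y_n,e_0\rangle=-p_n\xi_n$. It follows that $\sigma_n\langle T_ny_n,e_0\rangle\le2R_n-p_n\xi_n$. Hence $\sigma_n\langle x_{n+1},e_0\rangle\le-p_n\xi_n+2\beta_nR_n$, which gives (3.8).

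In case (ii), (3.8) follows from (3.7).

In case (iii), we have $\langle T_nx,e\rangle\ge\|x\|-2R_n$ for every $x$. Therefore
$$\langle x_{n+1},e\rangle\ge\langle y_n,e\rangle-2R_n\ge(1-K_0\alpha_n)\|x_n\|-4R_n\ge p_n\xi_n-4R_n .$$

Dividing (3.8) by $\Lambda_n$ and summing gives $\|x_{n+1}\|\ge\xi_{n+1}\ge\Lambda_n$. So $\{x_n\}$ is unbounded. If $W=\mathbb N$, the construction takes place on the line $\mathbb Re_0$. ∎

**Corollary 3.2.** *Assume (C1), and let $\kappa$ be as in (1.3).*

*(a) The scheme converges on all problems if $\gamma k<g$. It diverges on a problem in $H=\mathbb R$ if $\gamma k>g+\kappa$.*

*(b) Let $\beta_n/\alpha_n$ be eventually nondecreasing. For $s>0$, the scheme converges on all problems if and only if $\sum\beta_n/P_n=\infty$. In particular, it converges on all problems if $\gamma k<g+\kappa$.*

**Proof.** Put $\tau_n=\alpha_1+\dots+\alpha_n$. By Cahen's formula [5], the Dirichlet series $\sum\beta_ne^{-s\tau_n}$ converges for $s>\kappa$ and diverges for $0<s<\kappa$. Since $\log P_n=(s+o(1))\tau_n$, the same holds for $\sum\beta_n/P_n$. By (3.1), the latter series converges if and only if $\Sigma(\mathbb N,\varepsilon)<\infty$. So (a) follows from Lemma 2.4 and Theorem 3.1(b).

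For (b), we show that $\Sigma(W,\varepsilon)<\infty$ implies $\sum\beta_n/P_n<\infty$. Put $P_n^W=\prod_{j\le n,\,j\in W}(1+s\alpha_j)$. Then $\Pi_n(W,\varepsilon)\le P_n^W\le P_n$, so $P_n^W\to\infty$. Telescoping gives, for every $m$,
$$\sum_{n\ge m,\ n\in W}\frac{\alpha_n}{\Pi_n(W,\varepsilon)}\ge\frac1{sP^W_{m-1}}\ge\frac1{sP_{m-1}}=\sum_{n\ge m}\frac{\alpha_n}{P_n}.$$
From some index $m_0$ on, $\beta_n/\alpha_n$ is a nonnegative combination of indicator functions of the tails $\{n\ge m\}$. Hence $\sum_{n\ge m_0}\beta_n/P_n\le\Sigma(W,\varepsilon)$, and Theorem 3.1 gives the equivalence. The case $s=0<\kappa$ follows by increasing $k$ slightly. ∎

In particular, when $\kappa=0$ the critical value is $g/k$, with no assumption on the ratio. The last column of the table in Section I follows from Theorem 3.1 and Corollary 3.2; in its second row, $P_n$ is of order $n^{sp}$.

The next example shows that the sets $W\neq\mathbb N$ cannot be omitted from (S).

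**Example 3.3.** Let $\alpha_n=1/((n+2)\log(n+2))$ and $I_j=\{n:j-1<\tau_n\le j\}$. For $n\in I_j$, put
$$\beta_n=\begin{cases}2^{-j},&j\text{ even},\\ j\alpha_n,&j\text{ odd}.\end{cases}$$
Since $\tau_n=\log\log n+O(1)$, the numbers $\min_{n\in I_j}\alpha_n^{-1}$ and $|I_j|$ grow doubly exponentially in $j$. Also $\beta_n\le1/2$, and $\beta_n$ is nonincreasing on each block. Hence (C1) holds and $\beta_n/\alpha_n\to\infty$.

The even blocks give $\kappa=\infty$ and $\sum\beta_n/P_n=\infty$ for every $s>0$. Now let $W$ be the union of the odd blocks, and let $\varepsilon=s/2$. On $I_j$ we have $\log\Pi_n(W,\varepsilon)=sj/4+o(j)$, while the numerators in $\Sigma(W,\varepsilon)$ add up to $O(j)$. So $\Sigma(W,\varepsilon)<\infty$ for every $s>0$. By Theorem 3.1 the exact range is $\gamma k\le g$, although (1.3) would predict no restriction.

Finally, we compare these results with Jung's setting of one mapping.

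**Theorem 3.4.** *Assume (C1), let $\beta_n/\alpha_n\to c\in[0,\infty]$, and consider problems with $T_n=T$ for all $n$ and with constant $\eta$ in (C5).*

*(a) If $(\gamma k)^2<g^2+2c\eta$, then $x_n\to\omega$ strongly. For $c=\infty$ this holds for every $\gamma$.*

*(b) If $0<\eta\le g$ and $(\gamma k)^2>g^2+2c\eta$, there is such a problem in $\mathbb R^2$ with $\|x_n\|\to\infty$.*

**Proof.** Part (a) is contained in Lemma 2.4.

For (b), identify $\mathbb R^2$ with $\mathbb C$. Choose $\zeta$ with $|\zeta|=L$, $\operatorname{Re}\zeta=g-\eta$ and $\operatorname{Im}\zeta>0$. Let $\theta=\arg(\zeta+c)\in(0,\pi/2]$. Take $C=H$, $B=0$, $u=0$, $A=\bar\gamma I$, $\gamma f(x)=\zeta x$, $Tx=e^{i\theta}x$ and $x_1=1$. The hypothesis says that $|\zeta+c|>g+c$. We have
$$x_{n+1}=e^{i\theta}(1-\beta_n+\beta_ne^{i\theta})\big(1+\alpha_n(e^{-i\theta}\zeta-g)\big)x_n .$$
No factor vanishes, because $\theta\le\pi/2$ and $\operatorname{Re}(e^{-i\theta}\zeta)=|\zeta+c|-c\cos\theta>g$. Moreover,
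$$\log|x_{n+1}/x_n|=\alpha_n\big(|\zeta+c|-c-g+o(1)\big).$$
Since $\sum\alpha_n=\infty$, it follows that $|x_n|\to\infty$. ∎

## IV. CONCLUSION

Under (C1)–(C5), with $\gamma k>1+\mu\bar\gamma$ and with $\beta_n/\alpha_n$ convergent in $[0,\infty]$, condition (S) decides exactly whether the scheme of [9] converges on all problems. For an eventually nondecreasing ratio, the bound $(1+\mu)\bar\gamma/k$ of [7], [9] can be raised to $(1+\mu\bar\gamma+\kappa)/k$ and no further. When $\beta_n/\alpha_n\to\infty$, the scheme for one mapping needs no bound at all, so any remaining restriction is caused by the countable family. If the ratio has no limit, (S) is still necessary, but we have not determined a necessary and sufficient condition.

## REFERENCES

[1] K. Aoyama and Y. Kimura, "A note on the hybrid steepest descent methods," arXiv:1101.0881, 2011.

[2] K. Aoyama, Y. Kimura, W. Takahashi, and M. Toyoda, "Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space," *Nonlinear Anal.*, vol. 67, pp. 2350–2360, 2007.

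[3] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[4] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces," *Arch. Rational Mech. Anal.*, vol. 24, pp. 82–90, 1967.

[5] G. H. Hardy and M. Riesz, *The General Theory of Dirichlet's Series*. Cambridge University Press, 1915.

[6] H. Iiduka and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings," *Nonlinear Anal.*, vol. 61, pp. 341–350, 2005.

[7] J. S. Jung, "A general iterative approach to variational inequality problems and optimization problems," *Fixed Point Theory Appl.*, vol. 2011, Article ID 284363, 2011.

[8] J. S. Jung, "A general composite iterative method for strictly pseudocontractive mappings in Hilbert spaces," *Fixed Point Theory Appl.*, vol. 2014, Article 173, 2014.

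[9] W. Khongtham, "A general iterative scheme for variational inequality problems and fixed point problems," 2014.

[10] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.*, vol. 318, pp. 43–52, 2006.

[11] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *J. Math. Anal. Appl.*, vol. 241, pp. 46–55, 2000.

[12] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proc. Amer. Math. Soc.*, vol. 125, pp. 3641–3645, 1997.

[13] E. Sulaver, "Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations," arXiv:2612.09454, 2026.

[14] T. Suzuki, "A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings," *Proc. Amer. Math. Soc.*, vol. 135, pp. 99–106, 2007.

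[15] M. Tian, "A general iterative algorithm for nonexpansive mappings in Hilbert spaces," *Nonlinear Anal.*, vol. 73, pp. 689–694, 2010.

[16] H.-K. Xu, "Iterative algorithms for nonlinear operators," *J. London Math. Soc.*, vol. 66, pp. 240–256, 2002.

[17] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. North-Holland, 2001, pp. 473–504.

[18] E. H. Zarantonello, "Projections on convex sets in Hilbert space and spectral theory," in *Contributions to Nonlinear Functional Analysis*. Academic Press, 1971, pp. 237–424.
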